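# Functional Additive Models in an Unknown Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional additive model expresses a regression on a random curve as a sum of univariate functions of its principal component scores. We ask what is lost if the regression is additive in some other, unknown and possibly infinite, system of linear scores. For scalar responses and fully observed centered curves, the loss is at most logarithmic under the following conditions. The predictor satisfies a Poincaré inequality and has eigenvalues $O(j^{-a})$ with $a>1$; the regression functional has $s\ge2$ derivatives bounded in Hilbert–Schmidt norm; and the correlation matrix of the unknown scores is well conditioned. The minimax rate for squared error is then
$$n^{-2s/(2s+1)}+(\log n/n)^{a/(a+1)}.$$
For additivity in a known eigenbasis, the rate is the same without the logarithm. Neither eigenvalue gaps nor independent scores are needed. The optimal estimator uses exhaustive search. For Gaussian predictors and independent scores, we also recover all components, apart from their quadratic parts, at the same rate. If in addition their mean curvatures are separated, a polynomial-time spectral method attains the prediction rate up to a factor $\log^3n$.

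KEY WORDS: Additive model; Functional data analysis; Minimax rate; Poincaré inequality; Principal components; Projection pursuit.

## 1. INTRODUCTION

Regression on a random curve cannot be estimated at a polynomial rate under finite smoothness alone (Mas 2012; Adcock, Maier, and Parhi 2025). Müller and Yao (2008) proposed to impose additivity in the functional principal component (FPC) scores. They showed that, for independent scores, the resulting functional additive model (FAM) is fitted consistently by one-dimensional smoothers.

The FAM combines two assumptions: that the regression is additive, and that the coordinates in which it is additive are those that diagonalize the covariance. The second is hard to justify, since the eigenbasis ignores the response and changes with the time scale. Independence does not single it out either, because a Gaussian process has infinitely many systems of independent scores. This article determines how much of the statistical advantage of the FAM remains without the second assumption.

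Later theory for the FAM has kept the coordinates prescribed. Zhu, Yao, and Zhang (2014) and Wong, Li, and Zhu (2019) use finitely many estimated FPC scores. Jeon and Van Bever (2022) also allow singular component scores, and Jiao and McKeague (2026) treat infinitely many scores in a fixed basis.

Unknown directions appear in functional projection pursuit (James and Silverman 2005; Ferraty, Goia, Salinelli, and Vieu 2013), where their number is finite. The closest result is that of Chen, Hall, and Müller (2011). For one index, a Lipschitz link and a Gaussian predictor, they obtain squared error $O_p(n^{-c})$ for $c<1/4$. They indicate an extension to finitely many indices and leave optimality open. Oko, Song, Suzuki, and Wu (2024) learn sums of many polynomial ridge functions of a Euclidean predictor. We know of no minimax rate for infinitely many unknown functional directions with nonparametric links.

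Under the conditions in the abstract, we show that estimating all directions and all links costs as much as estimating one link and one linear slope, up to a logarithmic factor whose order we determine. Two observations lead to this result. First, smoothness of the regression functional forces the components to decay, in whichever system it is additive. Second, errors made in different directions add in squares, once an affine term is removed.

Sections 2 and 3 introduce the models, Section 4 the estimators and Section 5 the results. Section 6 discusses their scope. Estimation details and assumptions are in the Appendix, and proofs are in the Supplement.

## 2. FUNCTIONAL LINEAR AND ADDITIVE MODELS

We observe $n$ independent copies of $(X,Y)$, where $Y$ is real and $X$ is a centered random element of $H=L^2[0,1]$. The covariance operator $\Gamma$ of $X$ is unknown. It has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and an orthonormal basis of eigenfunctions $\phi_j$.

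The target is $F(x)=E(Y\mid X=x)$. We write $\|\cdot\|$ for the norm of $H$ and for operator norms, and $\|G\|_2^2=EG(X)^2$. Thus $\|\hat F-F\|_2^2$ is the excess error in predicting a new response.

The functional linear model has $F(x)=\mu+\langle\beta,x\rangle$, and the FAM has $F(x)=\mu+\sum_kf_k(\langle\phi_k,x\rangle)$. The first model does not depend on a basis, but the second does. For example, let $X$ be Gaussian with standardized FPC scores $W_j$, and let
$$F(X)=1-\cos\{m^{-1/2}(W_1+\cdots+W_m)\}.$$
This is a function of a single score. Yet $\operatorname{var}E(F\mid W_j)=e^{-1}\{\cosh(1/m)-1\}$ for $j\le m$, so the best FAM explains a fraction $O(1/m)$ of its variance.

## 3. ADDITIVE MODELING IN UNKNOWN SCORES

Fix an integer $s\ge2$ and constants $L>0$ and $\kappa\ge1$. Let $\mathcal A$ be the class of functionals $G$ with the following three properties.

*Smoothness.* The functional is $s$ times continuously Fréchet differentiable, and
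$$|G(0)|\le L,\qquad \sup_x\|D^jG(x)\|_{\rm HS}\le L,\quad 1\le j\le s.\tag{1}$$
The Hilbert–Schmidt norm is the $L^2$ norm of the kernel of $D^jG(x)$.

*Additivity.* For some $\mu\in\mathbb R$, $\beta\in H$, and finitely or countably many unit vectors $\psi_k$ and differentiable functions $f_k$,
$$G(x)=\mu+\langle\beta,x\rangle+\sum_kf_k(\langle\psi_k,x\rangle),\quad x\in H,\qquad f_k(0)=f_k'(0)=0.\tag{2}$$
The normalization collects the constant and linear parts in the first two terms.

*No collinearity.* The scores $\xi_k=\langle\psi_k,X\rangle$ have variances $\sigma_k^2>0$, and for all finite sequences $(t_k)$,
$$\kappa^{-1}\sum_kt_k^2\sigma_k^2\le\operatorname{var}\sum_kt_k\xi_k\le\kappa\sum_kt_k^2\sigma_k^2.\tag{3}$$

Every system of uncorrelated scores satisfies (3). The directions need not be orthogonal or smooth, and no rate of decay is assumed for the $f_k$. The subclass $\mathcal A_0$ with $\psi_k=\phi_k$ consists of the FAMs satisfying (1).

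## 4. FITTING OF THE MODELS

We consider two estimators, specified in Appendix A.1. Both use independent subsamples of size $\lfloor n/3\rfloor$.

The *selection estimator* $\hat F$ uses the empirical covariance to construct a finite list of additive functionals in different score systems. It chooses among them by pairwise comparisons on a second subsample. The comparisons use medians of means, as in Lugosi and Mendelson (2020) and Lecué and Lerasle (2020).

The *spectral estimator* $\check F$ standardizes the empirical FPC scores and estimates the covariances of $Y$ with their pairwise products. It rotates the scores to diagonalize this matrix and then fits an additive model. The rotation uses the principal Hessian directions of Li (1992). The computation consists of two eigendecompositions and one least squares fit.

## 5. THEORETICAL RESULTS

The basic assumptions, stated in Appendix A.2, are eigenvalue decay (A1), a Poincaré inequality (A2) and bounded conditional variance (A3). Define
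$$r_n=n^{-2s/(2s+1)}+\Big(\frac{\log n}{n}\Big)^{a/(a+1)},\qquad r_n^0=n^{-2s/(2s+1)}+n^{-a/(a+1)}.$$
Constants $c,C>0$ depend only on $(a,s,\kappa,L)$. Asymptotic statements are uniform over the distributions satisfying the stated assumptions.

**Theorem 1.** Under (A1)–(A3), with probability tending to one,
$$\|\hat F-F\|_2^2\le C\inf_{G\in\mathcal A}\|G-F\|_2^2+Cr_n.$$
If the eigenfunctions are known, a version of the estimator satisfies this bound with $\mathcal A_0$ and $r_n^0$ in place of $\mathcal A$ and $r_n$.

The rates cannot be improved, even for a known Gaussian predictor law.

**Theorem 2.** Let $X$ be Gaussian with known eigenfunctions and $\lambda_j=j^{-a}$, $a>1$. Let $Y-F(X)$ be standard normal and independent of $X$. For large $n$, every estimator $\tilde F$ satisfies
$$\sup_{F\in\mathcal A}P(\|\tilde F-F\|_2^2\ge cr_n)\ge\tfrac12,\qquad \sup_{F\in\mathcal A_0}P(\|\tilde F-F\|_2^2\ge cr_n^0)\ge\tfrac12.$$
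The first bound remains true if the scores are required to be independent.

The two terms of $r_n^0$ are the univariate rate familiar from additive regression (Stone 1985) and the functional linear prediction rate (Cai and Yuan 2012). Not knowing the basis therefore costs a constant factor if $a>2s$, and a factor of exact order $(\log n)^{a/(a+1)}$ if $a\le2s$.

We next consider the individual components for Gaussian $X$. Let $A_k$ be $f_k(\xi_k)$ minus its best $L^2$ approximation by a polynomial of degree at most two in $\xi_k$. Quadratic parts are set aside because a sum of squares of standardized scores is invariant under rotation. Define $\hat A_l$ in the same way from the $l$th fitted component and its score $\hat\xi_l$. For a partial one-to-one matching $\pi$ of true and fitted components, put
$$\mathcal L(\pi)=\sum_{(k,l)\in\pi}\|A_k-\hat A_l\|_2^2+\sum_{k\text{ unmatched}}\|A_k\|_2^2+\sum_{l\text{ unmatched}}\|\hat A_l\|_2^2.\tag{4}$$

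**Theorem 3.** Assume (A1), (A3) and (B1), so that $X$ is Gaussian and $F\in\mathcal A$ has independent scores. For the restricted selection estimator of Appendix A.1, with probability tending to one there is a matching with
$$\mathcal L(\pi)\le Cr_n.$$
Each matched pair satisfies $\|A_k\|_2^2\{1-\operatorname{corr}^2(\xi_k,\hat\xi_l)\}\le\|A_k-\hat A_l\|_2^2$.

Thus components and scores are recovered simultaneously, with no separation condition. Such a condition enters only for the spectral estimator.

**Theorem 4.** Under (A1), (A3), (B1) and the curvature separation condition (B2),
$$\|\check F-F\|_2^2=O_p(r_n\log^3n).$$

## 6. CONCLUDING REMARKS

Under our assumptions, the FAM owes its polynomial rate to additivity. Prescribing the eigenbasis improves that rate by at most a logarithmic factor, while it can lose almost all of the signal, as in Section 2.

We have treated scalar responses and fully observed curves with known mean, and the tuning uses the constants of the model. The selection estimator searches a list that may have superpolynomial size. We do not claim a polynomial-time estimator for the whole class $\mathcal A$.

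## APPENDIX: ESTIMATION PROCEDURES AND ASSUMPTIONS

### A.1 Estimation Procedures

Put $\epsilon=r_n^{1/2}$, $M=\epsilon^{-2/a}$ and $K=\lceil C_1\epsilon^{-1/a}\rceil$. The constants $C_1,\dots,C_4$ are chosen sufficiently large, in this order.

Let $\hat\Gamma$ be the average of $X_i\otimes X_i$ over the first subsample. To make the choices below measurable, round it to within $n^{-2}$ in operator norm, using a fixed countable dense set of nonnegative finite-rank operators. Denote its ordered eigenvalues and a complete eigenbasis by $\hat\lambda_j$ and $\hat\phi_j$. Define
$$\|h\|_*^2=\langle h,\hat\Gamma h\rangle+\epsilon^2\|h\|^2,\qquad |h|_a^2=\sum_jj^{-a}\langle h,\hat\phi_j\rangle^2.$$
For a component $f_k$, write $b_k=\max_{1\le j\le s}\|f_k^{(j)}\|_\infty$.

*Selection estimator.* Let $\Theta$ consist of all $\theta=(f_k,\psi_k)_{k\le K}$ such that:

- each pair is either $(0,0)$ or is *active*, meaning that $\|\psi_k\|=1$, $f_k\in C^s$ and $f_k(0)=f_k'(0)=0$;
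- $\sum_kb_k^2\le4sL^2$, and $G_\theta=\sum_kf_k(\langle\psi_k,\cdot\rangle)$ is $2L$-Lipschitz;
- $\|\sum_kt_k\psi_k\|_*^2\le C_2\sum_kt_k^2k^{-a}$ for all $(t_k)$.

Choose one representative $\theta$ from each nonempty cell of the partition in Lemma 4. The list $\mathcal D$ consists of the functions $\alpha+\langle\gamma,\cdot\rangle+G_\theta$. Here $\alpha\in\epsilon\mathbb Z\cap[-C_3,C_3]$, and $\gamma$ runs over a smallest subset of the ball $\|\gamma\|\le C_3$ that is a $3C_3\epsilon$-net of this ball for $|\cdot|_a$.

Let $R$ be the smallest odd integer exceeding $16(\log|\mathcal D|+n\epsilon^2)$. Divide the second subsample into $R$ equal blocks, discarding any remainder. With $\chi(u)=\max\{-1,\min(u,1)\}$, let $\operatorname{Med}(G,G')$ be the median of the block averages of
$$\{Y-(G(X)+G'(X))/2\}\,\chi\{G'(X)-G(X)\}.\tag{5}$$
The estimator $\hat F$ minimizes $\max_{G'\in\mathcal D}\operatorname{Med}(G,G')$ over $G\in\mathcal D$.

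The *restricted* version adds two requirements to $\Theta$. Under $\hat\Gamma$, the active scores have variances at least $\epsilon/2$, and their correlation matrix is within $C_4\epsilon$ of the identity in operator norm.

*Spectral estimator.*

1. Let $J=\#\{j:\hat\lambda_j\ge\epsilon^2\}$ and $V_j=\hat\lambda_j^{-1/2}\langle\hat\phi_j,X\rangle$ for $j\le J$.
2. From the second subsample, let $\hat Q_{jl}$ be the unbiased sample covariance of $Y$ and $V_jV_l$ if $jl\le M$. Set $\hat Q_{jl}=0$ otherwise. Let $\hat c_i$ and $\hat v_i$ be the eigenvalues and orthonormal eigenvectors of $\hat Q$, and put
$$\hat Z_i=\hat v_i^TV,\qquad j_i=\min\Big\{m:\sum_{j\le m}\hat v_{ij}^2\ge\tfrac14\Big\},\qquad h_i=\epsilon^{1/s}j_i^{a/2}.$$
3. Let $T=(\log n)^{2/3}$. For each $i$, divide $[-T,T]$ into $\lceil2T/h_i\rceil$ equal intervals and add the two outer half-lines. Let $\mathcal V$ be the space of functions $\alpha+\sum_ip_i(\hat Z_i)$, where $p_i$ is a polynomial of degree at most $s$ on each piece. Fit $\mathcal V$ by least squares on the third subsample, and truncate the fit at $\pm T$ to obtain $\check F$.

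### A.2 Assumptions

**(A1)** $EX=0$, $E\|X\|^2<\infty$, and $\lambda_j\le\kappa j^{-a}$ for all $j$, where $a>1$.

**(A2)** For every continuously differentiable $G$ with bounded gradient,
$$\operatorname{var}G(X)\le\kappa E\|\Gamma^{1/2}\nabla G(X)\|^2.$$

**(A3)** $EY^2<\infty$ and $\operatorname{var}(Y\mid X)\le\kappa$.

Gaussian processes satisfy (A2) with constant 1. Processes with independent log-concave FPC scores satisfy it with constant 12, by Bobkov (1999) and tensorization. It persists, with a larger constant, under a change of measure whose density is bounded above and away from zero, so it allows dependent scores.

**(B1)** $X$ is Gaussian, and $F\in\mathcal A$ has a representation (2) with uncorrelated scores.

**(B2)** In this representation, put
$$c_k=\sigma_k^2Ef_k''(\xi_k),\qquad \rho_k^2=\sigma_k^4\operatorname{var}f_k''(\xi_k),\qquad \delta_k=\min\Big\{|c_k|,\inf_{l\ne k}|c_k-c_l|\Big\}.$$
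Then $\rho_k\le\kappa\delta_k$ for all $k$.

For example, let $\sigma_k^2=k^{-a}$ and $f_k(u)=k^{-b}(1-\cos u)$ with $b>1/2$. Then $\rho_k\le k^{-2a-b}$ and $\delta_k\asymp k^{-a-b-1}$, so (B2) holds for a suitable $\kappa$.

# Supplement

## 1. NOTATION AND AUXILIARY RESULTS

Throughout, $n$ is large. The definitions give
$$M\log M+\epsilon^{-1/s}\le Cn\epsilon^2,\qquad M^2/n\to0,\qquad \epsilon K\le1.\tag{6}$$
A Poincaré inequality implies exponential tails for Lipschitz functions (Bobkov and Ledoux 1997). Applying this to the law of $\langle h,X\rangle$, we obtain from (A2)
$$(E|\langle h,X\rangle|^p)^{1/p}\le C_p\|\Gamma^{1/2}h\|,\qquad p\ge1.\tag{7}$$

**Lemma 1.** Assume (A1) and let $G\in\mathcal A$. Its components can be ordered so that $\sigma_k^2\le Ck^{-a}$. They belong to $C^s$ and satisfy $\sum_kb_k^2\le4sL^2$. Every finite sum of the terms $f_k(\langle\psi_k,\cdot\rangle)$ is $2L$-Lipschitz, and $\|\beta\|\le3L$.

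The next lemma controls the effect of moving all directions at once. Its proof iterates the Poincaré inequality, a device used in higher-order concentration (Bobkov, Götze, and Sambale 2019).

**Lemma 2.** Assume (A1) and (A2). Let two finite families $(\psi_k)$ and $(\tilde\psi_k)$ in $H$ both satisfy
$$\Big\|\Gamma^{1/2}\sum_kt_k\psi_k\Big\|^2\le\sum_k\omega_kt_k^2\quad\text{for all }(t_k).$$
Let $f_k\in C^2$ have bounded first derivative and $|f_k''|\le b_k$. Then $\Delta=\sum_k\{f_k(\langle\psi_k,\cdot\rangle)-f_k(\langle\tilde\psi_k,\cdot\rangle)\}$ satisfies
$$\|\Delta-E\Delta-\langle E\nabla\Delta,\cdot\rangle\|_2^2\le C\sum_k\omega_kb_k^2\|\Gamma^{1/2}(\psi_k-\tilde\psi_k)\|^2.$$

**Lemma 3.** Put $\eta=\|(\Gamma+\epsilon^2)^{-1/2}(\hat\Gamma-\Gamma)(\Gamma+\epsilon^2)^{-1/2}\|$. Under (A1) and (A2), $P(\eta\le1/2)\to1$. If $X$ is also Gaussian, $P(\eta\le C\epsilon)\to1$.

**Lemma 4.** The set $\Theta$ has a partition into at most $\exp\{C(M\log M+\epsilon^{-1/s})\}$ cells such that any two members of a cell satisfy
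$$\max_k|b_k-\tilde b_k|\le\epsilon,\qquad \sum_kk^{-a}|b_k\psi_k-\tilde b_k\tilde\psi_k|_a^2\le C\epsilon^2,\tag{8}$$
$$\sum_k\sup_z\frac{|(f_k-\tilde f_k)(k^{-a/2}z)|}{(1+|z|)^{2s}}\le C\epsilon.\tag{9}$$
For (9) alone, $\exp\{C(M+\epsilon^{-1/s})\}$ cells suffice. There are at most $e^{CM}$ choices of $(\alpha,\gamma)$ in $\mathcal D$.

Let $H_q$ be the orthonormal Hermite polynomials. For $g=\sum_qx_qH_q$, write $g^\circ=\sum_{q\ge3}x_qH_q$. If $|g''|\le b$, then $|(g^\circ)''|\le2b$, and $g^\circ$ and $(g^\circ)'$ have standard normal mean zero. Hence $|(g^\circ)'(z)|\le Cb(1+|z|)$. For centered jointly Gaussian $Z,Z'$ with variances at most 2, it follows that
$$|g^\circ(z)|\le Cb(1+z^2),\qquad \|g^\circ(Z)-g^\circ(Z')\|_2\le Cb\|Z-Z'\|_2.\tag{10}$$

The last lemma is related to gap-free perturbation bounds for orthogonal tensor decompositions (Auddy and Yuan 2023).

**Lemma 5.** Let $(Z_k)$ and $(\tilde Z_l)$ be jointly Gaussian families, each consisting of independent standard normal variables. Let $A_k=g_k^\circ(Z_k)$ and $\hat A_l=\tilde g_l^\circ(\tilde Z_l)$ have square summable norms. For a partial matching $\pi$, put $U_{kl}=EZ_k\tilde Z_l$ and $\vartheta=\sup_{(k,l)\notin\pi}|U_{kl}|$. With $\mathcal L$ as in (4),
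$$(1-\vartheta)\mathcal L(\pi)\le\Big\|\sum_kA_k-\sum_l\hat A_l\Big\|_2^2\le(1+\vartheta)\mathcal L(\pi).$$

## 2. PROOFS

*Proof of Lemma 1.* The unit vectors $e_k=\Gamma^{1/2}\psi_k/\sigma_k$ satisfy $\sum_k\langle e_k,h\rangle^2\le\kappa\|h\|^2$, by (3). Let $P_m$ project onto $\phi_1,\dots,\phi_m$. Then
$$\sum_k\|P_me_k\|^2\le\kappa m,\qquad \|(I-P_m)e_k\|^2\le\lambda_{m+1}/\sigma_k^2.$$
So at most $2\kappa m$ indices have $\sigma_k^2>2\lambda_{m+1}$, which gives the variance bound.

By the lower bound in (3), $\psi_k$ has positive distance from the span of the other directions. Hence there are $w_k\in H$ with $\langle\psi_l,w_k\rangle=1\{l=k\}$. In particular, $f_k(u)=G(uw_k)-\mu-u\langle\beta,w_k\rangle$ belongs to $C^s$.

For a finite set $I$, evaluate (2) at $x+\sum_Iz_kw_k$ and at $x+\sum_Iz_k'w_k$, and subtract. The components outside $I$ cancel. Differentiating $j$ times at $x=0$ gives
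$$\Big\|\sum_{k\in I}\{f_k^{(j)}(z_k)-f_k^{(j)}(z_k')\}\psi_k^{\otimes j}\Big\|_{\rm HS}\le2L.\tag{11}$$
Taking $j=1$ and $z'=0$ proves the Lipschitz assertion. The series in (2) is therefore $2L$-Lipschitz, and $\|\beta\|\le3L$.

Interchanging $z_k$ and $z_k'$ changes the sign of one term in (11). Average the square of (11) over all such interchanges. The cross terms vanish, so $\sum_k(\operatorname{osc}f_k^{(j)})^2\le4L^2$, where osc denotes supremum minus infimum. Finally, $\inf|f_k^{(j)}|=0$. For $j=1$ this follows from the normalization, and for $j\ge2$ from the boundedness of $f_k^{(j-1)}$. Thus $\|f_k^{(j)}\|_\infty\le\operatorname{osc}f_k^{(j)}$. □

*Proof of Lemma 2.* Put $d_k=\Gamma^{1/2}(\psi_k-\tilde\psi_k)$, and let $\xi_k,\tilde\xi_k$ be the two sets of scores. Then $\Gamma^{1/2}\nabla\Delta(X)=B_1+B_2$, where
$$B_1=\sum_k\{f_k'(\xi_k)-f_k'(\tilde\xi_k)\}\Gamma^{1/2}\psi_k,\qquad B_2=\sum_kf_k'(\tilde\xi_k)d_k.$$
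The hypothesis on $(\psi_k)$ gives $E\|B_1\|^2\le\sum_k\omega_kb_k^2\|d_k\|^2$. By (A2) and the hypothesis on $(\tilde\psi_k)$,
$$\operatorname{var}\langle B_2,\phi_j\rangle\le\kappa E\Big\|\sum_kf_k''(\tilde\xi_k)\langle d_k,\phi_j\rangle\Gamma^{1/2}\tilde\psi_k\Big\|^2\le\kappa\sum_k\omega_kb_k^2\langle d_k,\phi_j\rangle^2.$$
Summing over $j$ bounds $E\|B_2-EB_2\|^2$. Now apply (A2) to $\Delta-\langle E\nabla\Delta,\cdot\rangle$. □

*Proof of Lemma 3.* The covariance $\Sigma$ of $\tilde X=(\Gamma+\epsilon^2)^{-1/2}X$ has norm at most 1 and trace at most $CM$. Rounding changes $\eta$ by at most $1/n$, so we may ignore it. Bounding the operator norm by the Hilbert–Schmidt norm and using (7),
$$E\eta^2\le CE\|\tilde X\|^4/n\le CM^2/n\to0.$$
For Gaussian observations with $\|\Sigma\|\le1$, Koltchinskii and Lounici (2017) give $\eta\le C(u^{1/2}+u)$ with probability at least $1-e^{-t}$, where $t\ge1$ and $u=(\operatorname{tr}\Sigma+t)/n$. Take $t=M$ and use (6). □

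*Proof of Lemma 4.* A grid for the $b_k$ has logarithmic size at most $CK\log(1/\epsilon)\le CM$.

The array $v_{kj}=\langle b_k\psi_k,\hat\phi_j\rangle$ lies in a fixed $\ell^2$ ball, which we rescale to radius 1. We cover it for the squared norm $\sum(kj)^{-a}v_{kj}^2$. Coordinates with $kj>M$ contribute at most $4\epsilon^2$ to a squared distance. The remaining coordinates form an ellipsoid with semiaxes $(kj)^{-a/2}\ge\epsilon$. By comparison of volumes, it has an $\epsilon$-net of logarithmic size at most
$$\sum_{kj\le M}\Big(\log3+\frac a2\log\frac M{kj}\Big)\le C\sum_{k\le M}\frac Mk\le CM\log M.$$
This gives (8). The same calculation with $k=1$ bounds the net for $\gamma$.

For (9), we first show that the $k$th supremum can be made at most $C\delta$, for $\delta<1/2$, with logarithmic number of cells
$$C\{\log(1/\delta)+k^{-a/2}\delta^{-1/s}\}.\tag{12}$$
The Taylor polynomial of $f_k(k^{-a/2}z)$ at zero, of degree $s-1$, has bounded coefficients and accounts for the first term. The remainder is $k^{-as/2}g(z)$, where $|g^{(s)}|\le C$ and the derivatives of lower order vanish at zero.

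For each integer $m\ge0$, the function $2^{-ms}g(2^m\cdot)$ lies in a fixed ball of $C^s[-1,1]$. This ball has sup-norm entropy at most $Cu^{-1/s}$ at every accuracy $u>0$ (Kolmogorov and Tikhomirov 1961). Accuracy $u=2^{ms}k^{as/2}\delta$ controls the weighted error on $2^{m-1}<|z|\le2^m$, or on $|z|\le1$ when $m=0$. Summing over $m$ gives (12).

Put $p=as/(2s+2)$ and $S_K=\sum_{k\le K}k^{-p}$. Use $\delta=\epsilon k^{-p}/S_K$ for the $k$th component, so that the accuracies sum to $\epsilon$. The sum of (12) over $k$ is at most
$$CK\log(1/\epsilon)+C\epsilon^{-1/s}S_K^{1+1/s}.$$
If $p>1$, then $S_K\le C$. If $p\le1$, then $S_K\le K^{1-p}(1+\log K)$. Since $s\ge2$, the second term is then at most
$$C\epsilon^{1/2-1/s-(1+1/s)/a}\log^2(1/\epsilon)\le C\epsilon^{-3/(2a)}\log^2(1/\epsilon)\le CM.\qquad\square$$

*Proof of Lemma 5.* Different Hermite degrees are orthogonal. It therefore suffices to take $A_k=x_kH_q(Z_k)$ and $\hat A_l=y_lH_q(\tilde Z_l)$ with $q\ge3$. Since $EA_k\hat A_l=x_ky_lU_{kl}^q$, the squared norm differs from $\mathcal L(\pi)$ by at most
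$$2\sum_{(k,l)\notin\pi}|x_ky_l||U_{kl}|^q\le\vartheta\sum_{(k,l)\notin\pi}(x_k^2+y_l^2)U_{kl}^2.$$
Each row and column of $(U_{kl}^2)$ sums to at most 1. In the last sum, an unmatched index thus contributes at most $x_k^2$ or $y_l^2$. A matched pair contributes at most
$$(x_k^2+y_l^2)(1-U_{kl}^2)\le x_k^2+y_l^2-2x_ky_lU_{kl}^q=\|A_k-\hat A_l\|_2^2.\tag{13}$$
The sum is therefore at most $\mathcal L(\pi)$. □

*Proof of Theorem 1.* Condition on a first subsample with $\eta\le1/2$. Then
$$\tfrac12(\Gamma+\epsilon^2)\le\hat\Gamma+\epsilon^2\le\tfrac32(\Gamma+\epsilon^2).$$
Together with the min–max principle for eigenvalues, this gives
$$\|\Gamma^{1/2}h\|^2\le2\|h\|_*^2\le C|h|_a^2+C\epsilon^2\|h\|^2.\tag{14}$$

*Step 1: every $G\in\mathcal A$ is within $C\epsilon$ of $\mathcal D$.* Order the components as in Lemma 1. Those with $\sigma_k^2\ge\epsilon$ have $k\le K$. Let $\theta^*$ retain these and replace the others by $(0,0)$. For sums over retained indices, (3) and (6) give
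$$\Big\|\sum t_k\psi_k\Big\|_*^2\le\tfrac32\Big(\kappa\sum t_k^2\sigma_k^2+\epsilon^2K\sum t_k^2\Big)\le C\sum t_k^2\sigma_k^2.$$
Hence $\theta^*\in\Theta$, by Lemma 1. Let $\tilde\theta$ represent its cell.

Write $G_1\approx G_2$ if $G_1-G_2$ is within $C\epsilon$, in $\|\cdot\|_2$, of an affine function with intercept and slope bounded by $C$. The affine terms produced by Lemma 2 below are so bounded. Indeed, $|f_k'(u)|\le b_k|u|$ and $|f_k(u)|\le b_ku^2$, the scores have variances at most $Ck^{-a}$, and $\sum_kb_kk^{-a/2}\le C$.

The series in (2) converges absolutely in $L^2$, by (7). Apply Lemma 2 to a sufficiently long finite sum of the discarded components, with $\tilde\psi_k=0$ and $\omega_k=\kappa\sigma_k^2$. The resulting bound is $C\sum b_k^2\sigma_k^4\le C\epsilon^2$. Thus $G\approx G_{\theta^*}$.

Now let $(f_k,\psi_k)$ denote the entries of $\theta^*$. By (14), its directions and those of $\tilde\theta$ satisfy the hypothesis of Lemma 2 with $\omega_k=2C_2k^{-a}$. Since
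$$b_k(\psi_k-\tilde\psi_k)=(b_k\psi_k-\tilde b_k\tilde\psi_k)+(\tilde b_k-b_k)\tilde\psi_k,$$
(8) and (14) give $G_{\theta^*}\approx\sum_kf_k(\langle\tilde\psi_k,\cdot\rangle)$.

Finally, (7) bounds $\|(1+k^{a/2}|\langle\tilde\psi_k,X\rangle|)^{2s}\|_2$ uniformly in $k$. By (9), replacing the $f_k$ by the $\tilde f_k$ changes the sum by at most $C\epsilon$. Hence $G\approx G_{\tilde\theta}$. For $C_3$ large enough, (14) shows that the nets for $\alpha$ and $\gamma$ approximate the remaining affine function to within $C\epsilon$.

*Step 2: a comparison inequality.* Let $\Delta$ be a difference of two members of $\mathcal D$. It is $C$-Lipschitz and $\|\Delta\|_2\le C$. We claim that
$$E\{\Delta\chi(\Delta)\}\ge E\min(\Delta^2,1)\ge c\|\Delta\|_2^2.\tag{15}$$
Put $p=P(|\Delta|>1)$. The claim is immediate if $p\ge1/2$. Otherwise, let $\varphi$ be a fixed smooth function that vanishes on $[-1,1]$ and equals the identity outside $[-2,2]$. By (A2), $\operatorname{var}\varphi(\Delta)\le Cp$. By Cauchy–Schwarz, $\{E\varphi(\Delta)\}^2\le pE\varphi(\Delta)^2$. Thus $E\varphi(\Delta)^2\le Cp$, and (15) follows from $\Delta^2\le\varphi(\Delta)^2+4\min(\Delta^2,1)$.

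*Step 3: selection.* Let $G^*$ be the member of $\mathcal D$ closest to $F$, and put $d=\|G^*-F\|_2$. For $G\in\mathcal D$ and $\Delta=G-G^*$, the variable (5) for the pair $(G^*,G)$ is
$$\{(Y-F)+(F-G^*)-\Delta/2\}\chi(\Delta).$$
Its mean is at most $d\|\Delta\|_2-c\|\Delta\|_2^2$, by (15). Its second moment is at most $C(\|\Delta\|_2^2+d^2)$, by (A3).

Lemma 4 and (6) give $R\le Cn\epsilon^2$, so each block has at least $c\epsilon^{-2}$ observations. By Chebyshev's inequality, a block average exceeds its mean by more than $C\epsilon(\|\Delta\|_2+d)$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-R/8}$. A union bound shows that, with probability at least $1-e^{-2n\epsilon^2}$,
$$\operatorname{Med}(G^*,G)\le C(d+\epsilon)^2-c\|G-G^*\|_2^2\quad\text{for all }G\in\mathcal D.$$
Antisymmetry of $\operatorname{Med}$ and the definition of $\hat F$ now give
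$$c\|\hat F-G^*\|_2^2-C(d+\epsilon)^2\le\operatorname{Med}(\hat F,G^*)\le\max_G\operatorname{Med}(G^*,G)\le C(d+\epsilon)^2.$$
With Step 1, this proves the first assertion.

For known eigenfunctions, take $\epsilon^2=r_n^0$ and require $\psi_k\in\{\phi_k,0\}$. Partition according to the active set and (9). Directions then agree within a cell, so (8) is not needed. We have $\log|\mathcal D|\le C(M+\epsilon^{-1/s})\le Cn\epsilon^2$, and the rest of the proof is unchanged. □

*Proof of Theorem 2.* The Kullback–Leibler divergence between the sample laws under $F$ and $F'$ is $n\|F-F'\|_2^2/2$. By Fano's inequality (Tsybakov 2009, chap. 2), a rate $r$ with $nr\to\infty$ is a lower bound if the following holds. For every small constant $t>0$, there are at least $e^{cnr}$ admissible functions with pairwise squared distances between $ct^2r$ and $Ct^2r$.

Let $\varphi$ be a nonzero smooth function supported in $(0,1)$. For $\omega\in\{0,1\}^m$, consider the two families
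$$tm^{-s}\sum_{i=1}^m\omega_i\varphi(m\langle\phi_1,x\rangle-i),\qquad tm^{-1/2}\sum_{i=1}^m\omega_i\langle\phi_{m+i},x\rangle.$$
Both lie in $\mathcal A_0$ for small $t$. The Varshamov–Gilbert bound supplies $2^{m/8}$ vectors at mutual Hamming distance at least $m/8$. The corresponding squared distances have order $t^2m^{-2s}$ and $t^2m^{-a}$. Taking $m\asymp n^{1/(2s+1)}$ and $m\asymp n^{1/(a+1)}$, respectively, gives the bound for $\mathcal A_0$.

To obtain the logarithm, we perturb directions on logarithmically many scales at once. Choose an integer $N$ with $D=8^N\asymp(n/\log n)^{1/(a+1)}$. For $1\le l\le N$, put
$$d_l=2^l,\qquad m_l=D/d_l,\qquad \tau_l^2=(d_l/m_l)^a\le\tfrac12.$$
The integer intervals $I_l=(d_l,2d_l]$ and $J_l=(m_l,2m_l]$ are all disjoint, and $d_l\le m_l/2$. For each $l$, choose orthonormal vectors $u_k\in\mathbb R^{J_l}$, $k\in I_l$. With $W_j=j^{a/2}\langle\phi_j,X\rangle$, define $p_k\in H$ by
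$$\langle p_k,X\rangle=d_l^{-a/2}\Big\{(1-\tau_l^2)^{1/2}W_k+\tau_l\sum_{j\in J_l}u_{kj}W_j\Big\},\qquad k\in I_l.$$
These scores are independent, with variances $d_l^{-a}$. Put
$$F_u(x)=t\sum_{l=1}^N(Nd_l)^{-1/2}\sum_{k\in I_l}\{1-\cos\langle p_k,x\rangle\}.$$
The choice of $\tau_l$ gives $\|\sum t_kp_k\|^2\le2^{a+1}\sum t_k^2$. It follows that $\|D^jF_u\|_{\rm HS}\le2^{(a+1)j/2}t$, so $F_u\in\mathcal A$ for small $t$.

All $F_u$ are even and have the same mean, so the affine term in Lemma 2 vanishes for $F_u-F_{u'}$. Using that lemma with $\omega_k=d_l^{-a}$, and noting that $d_l^{-2a}\tau_l^2=D^{-a}$, we obtain
$$\|F_u-F_{u'}\|_2^2\le Ct^2D^{-a}.$$
For $k\in I_l$ and $j\in J_l$, Gaussian integration by parts gives
$$E(F_uW_kW_j)=t(Nd_l)^{-1/2}D^{-a/2}(1-\tau_l^2)^{1/2}\exp(-d_l^{-a}/2)\,u_{kj}.$$
These products $W_kW_j$ are orthonormal. By Bessel's inequality,
$$\|F_u-F_{u'}\|_2^2\ge ct^2D^{-a}\varrho(u,u'),\qquad \varrho(u,u')=\frac1N\sum_l\frac1{d_l}\sum_{k\in I_l}|u_k-u_k'|^2.$$

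It remains to find many separated choices of $u$. Fix $u'$, and draw the frames of $u$ independently and uniformly. Then $\varrho=2-2\Xi/(ND)$, where $\Xi=\sum_lm_l\sum_{k\in I_l}u_k^Tu_k'$.

Given its predecessors, $u_k$ is uniform on the unit sphere of a space of dimension at least $m_l/2$. A coordinate of a uniform unit vector in $\mathbb R^m$ has moment generating function at most $e^{z^2/(2m)}$. Therefore $Ee^{z\Xi}\le e^{z^2ND}$, and taking $z=1/4$ gives $P(\varrho\le1)\le e^{-ND/16}$.

A maximal family with pairwise $\varrho>1$ thus has at least $e^{ND/16}$ members. Since $ND\asymp nD^{-a}$ and $D^{-a}\asymp(\log n/n)^{a/(a+1)}$, the proof is complete. □

*Proof of Theorem 3.* On the event $\eta\le C\epsilon$,
$$|\langle h,(\hat\Gamma-\Gamma)h\rangle|\le C\epsilon\big[\min\{\langle h,\Gamma h\rangle,\langle h,\hat\Gamma h\rangle\}+\epsilon^2\|h\|^2\big].\tag{16}$$
Consider at most $K$ unit directions. Suppose that, under one of $\Gamma$ and $\hat\Gamma$, their scores have variances $s_k^2\ge\epsilon/2$ and correlation matrix $I+O(\epsilon)$. For $h=\sum t_k\psi_k/s_k$ we have $\epsilon^2\|h\|^2\le2\epsilon K\sum t_k^2\le2\sum t_k^2$. By (16), the variances under the other operator agree up to a factor $1+O(\epsilon)$, and the correlation matrix is again $I+O(\epsilon)$.

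This has two consequences. First, $\theta^*$ belongs to the restricted set, so the proof of Theorem 1 gives $\|\hat F-F\|_2\le C\epsilon$ with probability tending to one. Second, the vector $\bar Z$ of active fitted scores, standardized under $\Gamma$, has covariance $\Sigma$ with $\|\Sigma-I\|\le C\epsilon$.

The entries of $\tilde Z=\Sigma^{-1/2}\bar Z$ are independent standard normal, and $\|\tilde Z_l-\bar Z_l\|_2\le C\epsilon$. The $l$th fitted component has the form $\hat g_l(\bar Z_l)$, with $|\hat g_l''|\le Cl^{-a}$. By (10),
$$\sum_l\|\hat A_l-\hat g_l^\circ(\tilde Z_l)\|_2\le C\epsilon.\tag{17}$$
Projecting $F-\hat F$ onto the Wiener chaoses of degree at least three gives $\|\sum A_k-\sum\hat A_l\|_2\le C\epsilon$.

Apply Lemma 5 to $Z_k=\xi_k/\sigma_k$ and $\tilde Z_l$, with $\pi=\{(k,l):U_{kl}^2>1/2\}$. This is a partial matching, because rows and columns of $(U_{kl}^2)$ sum to at most 1, and it has $\vartheta\le2^{-1/2}$. Together with (17), the lemma gives $\mathcal L(\pi)\le C\epsilon^2$. The last assertion follows by summing (13) over Hermite degrees for the pair $(Z_k,\bar Z_l)$. □

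*Proof of Theorem 4.* Condition on a first subsample with $\eta\le C\epsilon$. Then $\epsilon^2\le\hat\lambda_j\le Cj^{-a}$ for $j\le J$, so $J\le CM$.

Define the linear isometry $W$ by $W(\Gamma^{1/2}h)=\langle h,X\rangle$. Put $e_k=\Gamma^{1/2}\psi_k/\sigma_k$ and $g_k(z)=f_k(\sigma_kz)$. The $e_k$ are orthonormal. Let $B=ED^2F(X)$ and $Q=\Gamma^{1/2}B\Gamma^{1/2}$. Gaussian integration by parts, applied to $F$ and to each of its components, gives
$$\operatorname{cov}\{Y,W(u)W(v)\}=\langle u,Qv\rangle,\qquad Q=\sum_kc_ke_k\otimes e_k.$$

*Step 1: estimating $Q$.* Define $S:\mathbb R^J\to H$ by $Sv=\Gamma^{1/2}\sum_jv_j\hat\lambda_j^{-1/2}\hat\phi_j$, so that $v^TV=W(Sv)$. The bound on $\eta$ gives
$$\|S^*S-I\|\le C\epsilon,\qquad \Big\|\Gamma^{1/2}Sv-\sum_jv_j\hat\lambda_j^{1/2}\hat\phi_j\Big\|\le C\epsilon|v|.\tag{18}$$
Thus the isometry $O=S(S^*S)^{-1/2}$ satisfies $\|O-S\|\le C\epsilon$. Let $\hat P$ project onto $\hat\phi_1,\dots,\hat\phi_J$. Since $O$ and $\Gamma^{1/2}\hat P$ have the same range, (14) gives
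$$\|(I-OO^*)\Gamma^{1/2}\|\le\|\Gamma^{1/2}(I-\hat P)\|\le2\epsilon.\tag{19}$$

At most $CM\log M$ entries of $\hat Q$ are estimated. Each is unbiased for the corresponding entry of $S^*QS$, with variance at most $C/n$. By (18), $S^*QS$ is within $C\epsilon$, in Hilbert–Schmidt norm, of the matrix with entries $(\hat\lambda_j\hat\lambda_l)^{1/2}\langle\hat\phi_j,B\hat\phi_l\rangle$. The squares of these entries, summed over $jl>M$, total at most $CM^{-a}=C\epsilon^2$. With (6) and (19), we conclude that
$$\zeta=\|O\hat QO^*-Q\|_{\rm HS}\quad\text{satisfies}\quad E\zeta^2\le C\epsilon^2.\tag{20}$$

*Step 2: matching directions.* Condition also on the second subsample. We use a Davis–Kahan argument summed over eigenvectors. Complete $(e_k)$ and $(\hat e_i)=(O\hat v_i)$ to orthonormal bases, assigning eigenvalue zero to the added vectors. With $U_{ki}=\langle e_k,\hat e_i\rangle$,
$$\zeta^2=\sum_{k,i}(c_k-\hat c_i)^2U_{ki}^2.$$
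For the original indices $k$, the sets $I_k=\{i:|\hat c_i-c_k|<\delta_k/2\}$ are disjoint subsets of $\{1,\dots,J\}$. Put
$$q_k^2=|I_k|+1-2\sum_{i\in I_k}U_{ki}^2=\sum_{i\notin I_k}U_{ki}^2+\sum_{i\in I_k}\sum_{l\ne k}U_{li}^2.$$
Each term on the right corresponds to an eigenvalue difference of at least $\delta_k/2$. Hence $\sum_k\delta_k^2q_k^2\le8\zeta^2$.

Call $k$ *good* if $q_k\le1/4$. Then $I_k$ has exactly one element $i(k)$. After a change of sign, which does not affect $\mathcal V$, we have $\|e_k-\hat e_{i(k)}\|\le q_k$.

If $g_k=\sum_mx_mH_m$, then $\rho_k^2=\sum_{m\ge3}m(m-1)x_m^2$. So $\|g_k^\circ(We_k)\|_2\le\rho_k$. For good $k$, the inequality $1-U^m\le m(1-U)$ gives
$$\|g_k^\circ(We_k)-g_k^\circ(W\hat e_{i(k)})\|_2\le\rho_kq_k.$$
By (B2), the loss (4) of this matching is at most $16\sum_k\rho_k^2q_k^2\le C\zeta^2$. Apply the upper bound of Lemma 5. Then replace $W\hat e_{i(k)}$ by $\hat Z_{i(k)}=W(S\hat v_{i(k)})$, which costs at most $C\epsilon k^{-a}$ for each $k$, by (10). We obtain
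$$\Big\|\sum_kg_k^\circ(We_k)-\sum_{k\text{ good}}g_k^\circ(\hat Z_{i(k)})\Big\|_2\le C(\zeta+\epsilon).\tag{21}$$

*Step 3: approximation by $\mathcal V$.* The first chaos of $F$ is $\langle E\nabla F,X\rangle$. By (19), it is within $C\epsilon$ of the span of the $\hat Z_i$. The second chaos has kernel $Q/2$. It is within $C(\zeta+\epsilon)$ of $\frac12\sum_i\hat c_i(\hat Z_i^2-E\hat Z_i^2)\in\mathcal V$, whose kernel is $S\hat QS^*/2$. It remains to approximate the second sum in (21).

Let $k$ be good and $i=i(k)$. Obtain $v'$ from $\hat v_i$ by setting the coordinates $j<j_i$ to zero, so that $|\hat v_i-v'|<1/2$. By (18),
$$\tfrac14\le\langle e_k,Ov'\rangle\le\|\Gamma^{1/2}Ov'\|/\sigma_k\le Cj_i^{-a/2}/\sigma_k.$$
Thus $\sigma_kh_i\le C\epsilon^{1/s}$. Since $g_k-g_k^\circ$ is quadratic, piecewise Taylor expansion of $g_k$ approximates $g_k^\circ$ on $[-T,T]$ to within $b_k(\sigma_kh_i)^s\le Cb_k\epsilon$. On the outer half-lines we approximate by zero. By (10), the total error there is smaller than any power of $1/n$.

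For a Gaussian vector with correlation matrix $\Sigma$,
$$\operatorname{var}\sum_i\varphi_i(\hat Z_i)\le\|\Sigma\|\sum_i\operatorname{var}\varphi_i(\hat Z_i).$$
This follows from the Hermite expansion, since entrywise powers of $\Sigma$ have norm at most $\|\Sigma\|$. Here $\|\Sigma\|\le2$, by (18). As $\mathcal V$ contains the constants and $\sum b_k^2\le C$,
$$\inf_{G\in\mathcal V}\|G-F\|_2^2\le C(\zeta^2+\epsilon^2).\tag{22}$$

Orthonormality of the $\hat v_i$ gives $\#\{i:j_i\le m\}\le4m$. Consequently,
$$\dim\mathcal V\le C(1+J)+CT\epsilon^{-1/s}\sum_{i\le J}i^{-a/2}\le CT(M+\epsilon^{-1/s})\le CTn\epsilon^2.\tag{23}$$
For the middle inequality, the sum is bounded if $a>2$, and is at most $CM\epsilon\log M$ if $a\le2$.

*Step 4: least squares.* We use Theorem 11.3 of Györfi, Kohler, Krzyżak, and Walk (2002). It states that if a regression function $m$ is bounded by $T$ and the conditional variance by $v$, then least squares on a linear space $\mathcal V$, truncated at $\pm T$, has expected squared error at most
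$$C\max(v,T^2)\frac{(1+\log n)\dim\mathcal V}{n}+8\inf_{G\in\mathcal V}\|G-m\|_2^2.$$

Let $F_T$ be $F$ truncated at $\pm T$, and put $Y'=Y-F(X)+F_T(X)$. Since $|F(X)|\le L+L\|X\|$ has Gaussian tails, $\|F-F_T\|_2\le\epsilon$, and $Y_i'=Y_i$ for all observations with probability tending to one.

Apply the cited theorem to $(V,Y')$, with $v=\kappa+T^2$. Its regression function $m=E(F_T\mid V)$ is an orthogonal projection of $F_T$. So $\|m-F_T\|_2$ and $\inf_{\mathcal V}\|G-m\|_2$ are both at most $\inf_{\mathcal V}\|G-F_T\|_2$. Combining (20), (22) and (23),
$$\|\check F-F\|_2^2=O_p(T^3\epsilon^2\log n)=O_p(r_n\log^3n).\qquad\square$$
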